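# COMMON MULTIPLIERS AND DUAL ATTAINABILITY IN COPOSITIVE REFORMULATIONS OF MIXED-BINARY QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schachinger and Bomze proved that the copositive dual of a quadratic program over a product of simplices is attained if the gradient of the objective is constant on the optimal set. We replace this hypothesis by a necessary and sufficient one, for Burer's reformulation of programs with linear, binary and complementarity constraints. We assume that the linear constraints bound the binary variables by one, that the dual is feasible, and that the binary variables satisfy a regularity condition. This condition holds for continuous problems, for pure binary problems, when every binary variable has a binary complement, and when all minimizers have the same binary part. Under these assumptions the dual attains the primal value if and only if all global minimizers share a Lagrange multiplier. For rational data it then has a solution of polynomial size. For quadratic programs over polytopes, deciding attainability is $\Delta_2^p$-complete. The regularity condition cannot be dropped: without it, attainability encodes strict feasibility of an arbitrary homogeneous copositive system, and dual solutions may need superpolynomially many bits.

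*Key words and phrases.* Copositive programming, dual attainability, exact penalization, computational complexity.

## 1. Introduction

By the theorem of Frank and Wolfe, a quadratic function that is bounded below on a nonempty polyhedron has a minimizer there. The copositive dual of such a problem need not inherit this property. Schachinger and Bomze [14, Theorem 3.2] showed that over a product of simplices it does, provided that the gradient of the objective is constant on the optimal set. Their tool is an exact penalization theorem.

Later work on Burer's more general reformulation [3] has mostly concerned the duality gap. For bounded problems the gap is zero; see Brown et al. [2], Kim and Kojima [9], and Cifuentes, Dey and Xu [4]. The last paper also gives a mixed-binary linear program whose dual is not attained. Kostyukova, Tchemisova and Dudina [10] characterize attainability for all cost vectors on the completely positive side, and Emine and Ghaddar [6] prove attainability for a biclique formulation. Closest to our method is the description of the feasible directions of the copositive cone by Dickinson and Hildebrand [5]. It implies the qualitative part of Theorem 3.1 below, and with it our criterion for problems without binary variables. To our knowledge, the criterion for binary variables, the bounds on the size of dual solutions, and the complexity classification are new.

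Section 2 introduces the problem class and a regularity condition (R) on the binary variables. Section 3 contains the main result, Theorem 3.2. If the linear constraints bound the binary variables by one, the dual is feasible and (R) holds, then attainability is equivalent to the existence of a multiplier common to all minimizers. For rational data it is also equivalent to the existence of a dual solution of polynomial size. The criterion becomes explicit for products of simplices and for pure binary problems, and it extends the uniqueness result of [14] to mixed-binary problems without complementarity constraints. Section 4 determines the complexity of deciding attainability over polytopes. Section 5 shows that both the criterion and the size bound fail without (R), even for problems with only two feasible points.

## 2. Mixed-Binary Quadratic Problems

Let $Q$ be a symmetric $n\times n$ matrix, $A$ an $m\times n$ matrix, and $P=\{z\in\mathbb R^n_+:Az=b\}$. Let $\mathcal B$ be a set of indices and $\mathcal E$ a set of pairs of distinct indices. With $f(z)=z^\top Qz+2c^\top z$, consider

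$$\mu=\min\{f(z): z\in P,\ z_j\in\{0,1\}\ (j\in\mathcal B),\ z_iz_j=0\ (ij\in\mathcal E)\}.\tag{1}$$

We assume throughout that (1) is feasible and bounded below. Its feasible set is a finite union of polyhedra, so the set $S$ of minimizers is nonempty. We also make Burer's key assumption:

**(K)** $z_j\le1$ for all $z\in P$ and $j\in\mathcal B$.

We write $e$ for the all-ones vector, $e_j$ for the unit vectors, and $F[x]=x^\top Fx$. Symmetric matrices are identified with their quadratic forms. A matrix $F$ is *copositive* if $F[x]\ge0$ for all $x\ge0$, and *strictly copositive* if $F[x]>0$ for all nonzero $x\ge 0$. For rational data, *polynomial size* means encoding length bounded by a fixed polynomial in the encoding length of (1).

Burer [3] lifts (1) to the minimization of $\operatorname{trace}(QZ)+2c^\top z$ over completely positive matrices $\begin{bmatrix}1&z^\top\\ z&Z\end{bmatrix}$, subject to

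$$Az=b,\quad (AZA^\top)_{ii}=b_i^2,\quad Z_{jj}=z_j\ (j\in\mathcal B),\quad Z_{ij}=0\ (ij\in\mathcal E).$$

To write the dual, put $x=(t,z)\in\mathbb R^{n+1}$ and $u=Az-tb$. For $\eta\in\mathbb R$ and $y=(\lambda,\gamma,\nu)\in\mathbb R^m\times\mathbb R^{\mathcal B}\times\mathbb R^{\mathcal E}$ define

$$\begin{aligned}M_\eta[x]&=z^\top Qz+2t\,c^\top z-\eta t^2,\\ Y_y[x]&=2t\,\lambda^\top u+2\sum_{j\in\mathcal B}\gamma_jz_j(t-z_j)+2\sum_{ij\in\mathcal E}\nu_{ij}z_iz_j .\end{aligned}$$

Since $(Az)_i^2-b_i^2t^2=u_i^2+2b_itu_i$, an invertible linear change of variables of polynomial size turns the dual into

$$\sup_{\eta,y,w}\Big\{\eta:\ M_\eta+Y_y+\sum_{i=1}^m w_iu_i^2\ \text{ is copositive}\Big\}.\tag{2}$$

We call the form in (2) the *slack*. Evaluating it at $(1,z)$ with $z\in S$ shows that every feasible $\eta$ is at most $\mu$. We say that (2) is **attained** if it has a feasible point with $\eta=\mu$.

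If $P$ is bounded, then $t^2+\|u\|^2$ is strictly copositive. Hence (2) is strictly feasible, and its supremum is $\mu$ by [3] and conic duality. In this case "attained" just means that (2) has an optimal solution.

Next, put

$$r_0(z,y)=A^\top\lambda+\sum_{j\in\mathcal B}\gamma_j(1-2z_j)e_j+\sum_{ij\in\mathcal E}\nu_{ij}(z_je_i+z_ie_j),\qquad r(z,y)=Qz+c+r_0(z,y).$$

We call $y$ a *multiplier at* $z\in S$ if the KKT conditions

$$r(z,y)\ge0,\qquad z^\top r(z,y)=0$$

hold, and a **common multiplier** if they hold at every $z\in S$. Our regularity condition concerns the same system with the objective removed:

**(R)** There is a $y=(\lambda,\gamma,\nu)$ with $\gamma_j>0$ for all $j\in\mathcal B$, such that $r_0(z,y)\ge0$ and $z^\top r_0(z,y)=0$ for all $z\in S$.

**Proposition 2.1.** *Condition (R) holds if each $j\in\mathcal B$ has one of the following properties:*

*(i) $z_j$ is constant on $S$;*

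*(ii) some vector $a=A^\top\lambda\ge0$ has $a_j>0$ and vanishes outside $\mathcal B$.*

*In particular, (R) holds if $\mathcal B=\emptyset$, if all variables are binary, or if each binary variable occurs in an equation $z_j+z_{j'}=1$ with $j'\in\mathcal B$.*

*Proof.* The conditions on $r_0$ define a convex cone of vectors $y$. So it suffices to find, for each $j\in\mathcal B$, an element of this cone with $\gamma\ge0$ and $\gamma_j>0$. We take $\nu=0$.

If $z_j=0$ on $S$, take $\lambda=0$ and $\gamma=e_j$, so that $r_0=e_j$. If $z_j=1$ on $S$, then (K) and linear programming duality give a $\lambda$ with $A^\top\lambda\ge e_j$ and $b^\top\lambda=1$. With $\gamma=e_j$ we get $r_0=A^\top\lambda-e_j\ge0$ and $z^\top r_0=0$. In case (ii), take $\gamma=a_{\mathcal B}$. The components of $r_0$ are then $2a_i(1-z_i)$ for $i\in\mathcal B$ and zero otherwise.

Finally, if all variables are binary, then $P$ is bounded by (K). Gordan's theorem gives a $\lambda$ with $A^\top\lambda>0$, so (ii) holds for all $j$. □

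The usual way to enforce (K) is to add equations $z_j+z_{j'}=1$ with new slack variables. Declaring these slacks binary enforces (R) as well. Thus every problem (1) can be written so that (R) holds.

## 3. Exact penalization and dual attainability

We will use the following standard fact repeatedly:

$$F\text{ copositive},\quad x\ge0,\quad F[x]=0\qquad\Longrightarrow\qquad Fx\ge0.\tag{3}$$

Put $M=M_\mu$, and define the copositive form

$$G_1[x]=\|u\|^2+2\sum_{ij\in\mathcal E}z_iz_j$$

and the sets

$$\begin{aligned}\mathcal Z_1&=\{x\ge0:G_1[x]=0\},\\ \mathcal Z&=\{x\in\mathcal Z_1: z_j(t-z_j)=0\ (j\in\mathcal B)\},\\ \mathcal Z^*&=\{x\in\mathcal Z:M[x]=0\}.\end{aligned}$$

By (K), we have $0\le z_j\le t$ on $\mathcal Z_1$ for $j\in\mathcal B$. This includes the case $t=0$, where $z$ is a recession direction of $P$. All forms $Y_y$ vanish on $\mathcal Z$, and the matrices of the forms $u_i^2$ annihilate every $x$ with $u=0$. The points of $\mathcal Z^*$ with $t=1$ are exactly the points $(1,z)$ with $z\in S$.

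**Lemma 3.1.**

*(a) Let $z\in S$ and $x=(1,z)$. Then $y$ is a multiplier at $z$ if and only if $(M+Y_y)x\ge0$. The conditions of (R) on $r_0(z,y)$ hold if and only if $Y_yx\ge0$.*

*(b) If $x\in\mathcal Z$ has $t=0$, then $Y_yx$ does not depend on $\lambda$ and $\gamma$.*

*(c) If $x\ge0$, then $Y_yx$ is componentwise nondecreasing in $\nu$.*

*Proof.* (a) Differentiation shows that the last $n$ components of $(M+Y_y)x$ form the vector $r=r(z,y)$. Since $(M+Y_y)[x]=0$, the first component is $-z^\top r$. In the same way, $Y_yx=(-z^\top r_0,r_0)$. Both claims follow because $z\ge0$.

(b) At such a point $t$, $u$ and $z_{\mathcal B}$ vanish. Hence so do the gradients of the products $tu_i$ and $z_j(t-z_j)$.

(c) The matrix of $z_iz_j$ has nonnegative entries. □

The next lemma reduces the conditions at all minimizers to finitely many. The argument for the size of $\mu$ goes back to Vavasis [17].

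**Lemma 3.2.** *Suppose that (2) is feasible. Then $M[x]\ge0$ on $\mathcal Z$. There is a finite set $V\subset\mathcal Z^*$, all of whose elements have $t\in\{0,1\}$, such that $\mathcal Z^*$ lies in the convex cone generated by $V$. For rational data, $\mu$, some $z\in S$, and each element of $V$ can be taken rational of polynomial size.*

*Proof.* For $t>0$, the inequality $M[x]\ge0$ on $\mathcal Z$ follows from the definition of $\mu$. For $t=0$, the number $M[x]$ is the value at $x$ of any feasible slack.

The set $\mathcal Z$ is a finite union of cones $K=\{x\ge0:Dx=0\}$, where $Dx=0$ consists of $u=0$ and some equations $z_j=0$ or $z_j=t$. Let $x\in K\cap\mathcal Z^*$ have support $I$, and put

$$L=\{v:Dv=0,\ v_i=0\ (i\notin I)\},\qquad L'=\{v\in L: Mv\perp L\}.$$

For $v\in L$ and small $|s|$ we have $x+sv\in K$, so $M[x+sv]\ge0=M[x]$. Hence $x\in L'$. Moreover $M$ vanishes on $L'$, so $L'\cap\mathbb R^{n+1}_+\subseteq\mathcal Z^*$. Only finitely many cones $L'\cap\mathbb R^{n+1}_+$ arise in this way. Let $V$ consist of suitably scaled generators of their extreme rays.

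Now let the data be rational, take $x=(1,z)$ with $z\in S$, and let $L_0$ be the subspace of $L$ on which $t=0$. The linear system

$$x'\in L,\quad x'\ge0,\quad t'=1,\quad M_0x'\perp L_0$$

has polynomial size and is solved by $x$. It therefore has a solution $x'=(1,z')$ of polynomial size. Since $x'-x\in L_0$,

$$f(z')-f(z)=(x'-x)^\top M_0(x'+x)=0.$$

So $z'\in S$, and $\mu$ has polynomial size. Each $L'$ is then defined by a linear system of polynomial size, which bounds the size of the elements of $V$. □

We turn to exact penalization. The penalty may be any copositive form, convex or not.

**Theorem 3.1.** *Let $F$ and $G$ be symmetric $k\times k$ matrices, with $G$ copositive. Suppose that every $x\ge0$ with $G[x]=0$ satisfies $F[x]\ge0$, and that $Fx\ge0$ if in addition $F[x]=0$.*

*Then there is a $\rho_0>0$ such that $F+\rho G$ is copositive for all $\rho\ge\rho_0$. For $\rho>\rho_0$, its nonnegative zeros are the common nonnegative zeros of $F$ and $G$. If $F$ and $G$ have integer entries of absolute value at most $U\ge1$, one may take*

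$$\rho_0=1+(k+1)!\,(2U)^k.$$

*Proof.* Put $F_\rho=F+\rho G$. For each nonempty index set $I$, consider the square linear system

$$(F_\rho)_{II}\,x_I=\theta e,\qquad e^\top x_I=1\tag{4}$$

in the unknowns $(x_I,\theta)$. Its determinant and the numerators in Cramer's rule are polynomials in $\rho$. Choose $\rho_0>0$ larger than every real root of those of these polynomials, over all $I$, that are not identically zero. In the integer case their coefficients are integers of absolute value at most $(k+1)!(2U)^k$, so Cauchy's root bound permits the stated value.

Suppose that $F_{\rho_1}$ is not copositive for some $\rho_1\ge\rho_0$. Among its minimizers on the standard simplex, choose one, $x$, with minimal support $I$. Then $x_I$ and $\theta=F_{\rho_1}[x]<0$ solve (4).

This system is nonsingular at $\rho_1$. Otherwise there would be a $d\ne0$, supported in $I$, with $e^\top d=0$ and with $(F_{\rho_1}d)_I$ a multiple of $e$. Then $F_{\rho_1}[x+sd]$ would be constant in $s$, and a suitable $s$ would give a minimizer with smaller support.

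None of the polynomials changes sign on $[\rho_0,\infty)$. So for every $\rho\ge\rho_0$, system (4) has a solution with $x_I(\rho)>0$ and $\theta(\rho)<0$. Extend $x_I(\rho)$ by zeros to a point $x(\rho)$ of the simplex, and let $\bar x$ be an accumulation point of $x(\rho)$ as $\rho\to\infty$. From

$$F[x(\rho)]+\rho\,G[x(\rho)]=\theta(\rho)<0$$

we obtain $G[\bar x]=0$ and $F[\bar x]\le0$. By hypothesis $F[\bar x]=0$ and $F\bar x\ge0$, and by (3) also $G\bar x\ge0$. The support of $\bar x$ lies in $I$, so (4) gives

$$\theta(\rho)=\bar x^\top F_\rho\,x(\rho)=x(\rho)^\top(F\bar x+\rho\,G\bar x)\ge0,$$

a contradiction. The claim about zeros follows from $F_\rho=F_{\rho_0}+(\rho-\rho_0)G$. □

**Remark 3.1.** The existence of $\rho_0$ also follows from [5]. Passing to barycentric coordinates recovers the penalization theorem of [14]. For convex mixed-integer quadratic programs with a norm as penalty, weights of polynomial size are due to Gu, Ahmed and Dey [8].

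Exponential growth of $\rho_0$ in $k$ is unavoidable. For a positive integer $a$, let $F[x]=-x_k^2$ and $G[x]=x_1^2+\sum_{i<k}(x_{i+1}-ax_i)^2$, so that $U=a^2+1$. The point $(1,a,\dots,a^{k-1})$ forces $\rho\ge(U-1)^{k-1}$.

The binary constraints are not copositive forms, so a single penalization does not suffice. We treat them in a separate step on $\mathcal Z_1$, as in the hierarchical formulations of Arima, Kim and Kojima [1]. Condition (R) ensures that this step preserves the hypothesis needed for the next one.

**Theorem 3.2.** *Assume (K) and (R), and let (2) be feasible, as it is when $P$ is bounded. The following are equivalent:*

*(a) the dual (2) is attained;*

*(b) the minimizers of (1) have a common multiplier;*

*(c) any $m+|\mathcal B|+1$ or fewer minimizers of (1) share a multiplier.*

*If the data are rational and these conditions hold, then (2) has a rational optimal solution of polynomial size.*

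*Proof.* (a) ⇒ (b). A feasible slack with $\eta=\mu$ vanishes at $x=(1,z)$ for every $z\in S$. By (3), $(M+Y_y)x\ge0$. Now apply Lemma 3.1(a). This implication does not use (R).

(b) ⇒ (c) is trivial. We prove (c) ⇒ (a), together with the size bound, in three steps.

*Step 1: choice of multipliers.* Take $V$ from Lemma 3.2. We claim that both linear systems

$$(M+Y_y)v\ge0\quad(v\in V),\tag{5}$$

$$Y_{y'}v\ge0\quad(v\in V),\qquad\gamma'\ge e\tag{6}$$

are solvable, in $y$ and in $y'=(\lambda',\gamma',\nu')$ respectively.

For each $v\in V$ with $t=1$, consider the pairs $(\lambda,\gamma)$ that satisfy $(M+Y_y)v\ge0$ for some $\nu$. They form a convex subset of $\mathbb R^{m+|\mathcal B|}$. By (c), Lemma 3.1(a) and Helly's theorem, these finitely many sets have a common point. By Lemma 3.1(c), this point satisfies all the inequalities with $t=1$ once $\nu$ is large.

Now let $v\in V$ have $t=0$, and let $F^0$ be the slack of a feasible point $(\eta^0,y^0,w^0)$ of (2). Then $F^0[v]=M[v]=0$. By (3),

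$$(M+Y_{y^0})v=F^0v\ge0.$$

By Lemma 3.1(b) and (c), we have $(M+Y_y)v\ge0$ whenever $\nu\ge\nu^0$. So (5) is solvable.

For (6), scale the vector in (R) so that $\gamma'\ge e$, and increase $\nu'$ until it is nonnegative. Lemma 3.1 gives all the required inequalities.

For rational data, every inequality in (5) and (6) has polynomial size. Both systems therefore have solutions of polynomial size, however many inequalities they contain [16, Theorem 10.1]. Fix solutions $y$ and $y'$, and put $F_1=M+Y_y$ and $G_2=Y_{y'}$. Since $\mathcal Z^*$ lies in the cone generated by $V$,

$$F_1x\ge0\quad\text{and}\quad G_2x\ge0\qquad\text{for all }x\in\mathcal Z^*.\tag{7}$$

*Step 2: the binary constraints.* On $\mathcal Z_1$ we have

$$G_2[x]=2\sum_{j\in\mathcal B}\gamma_j'z_j(t-z_j)\ge0,$$

with equality exactly on $\mathcal Z$. On $\mathcal Z$ we have $F_1[x]=M[x]\ge0$, with equality exactly on $\mathcal Z^*$.

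The set $\mathcal Z_1$ is a finite union of cones defined by $x\ge0$, $u=0$ and some equations $z_j=0$. By Carathéodory's theorem it is a finite union of cones $T\mathbb R^k_+$ with $k\le n+1$, where the columns of $T\ge0$ generate extreme rays of the former cones. For rational data each $T$ can be chosen of polynomial size.

The pair $T^\top F_1T$, $T^\top G_2T$ satisfies the hypotheses of Theorem 3.1. Indeed, the second matrix is copositive, and the first is nonnegative on its nonnegative zeros. If both forms vanish at $\xi\ge0$, then $T\xi\in\mathcal Z^*$, and $T^\top F_1T\xi\ge0$ by (7).

Choose $\sigma$ larger than the thresholds of all these pairs. Then $F_2=F_1+\sigma G_2$ is nonnegative on $\mathcal Z_1$ and vanishes there only on $\mathcal Z^*$. For rational data, clear the denominators in each pair. The explicit threshold then shows that $\sigma$ can be an integer of polynomial size.

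*Step 3: the remaining constraints.* By (7), $F_2x\ge0$ on $\mathcal Z^*$. So Theorem 3.1 applies to the pair $F_2$, $G_1$. It yields a $\rho$, of polynomial size for rational data, such that $F_2+\rho G_1$ is copositive. This form is the slack of the point

$$\eta=\mu,\qquad y+\sigma y'+\rho\,(0,0,e),\qquad w=\rho e,$$

which is therefore the required solution of (2). □

In three important cases the multipliers can be eliminated from the criterion.

**Corollary 3.1.** *Assume (K).*

*(a) Let (1) be the minimization of $z^\top Qz$ over a product of standard simplices, with blocks $z_{(1)},\dots,z_{(m)}$. Then (2) is attained if and only if each block value $z_{(i)}^\top(Qz)_{(i)}$ is constant on $S$.*

*(b) Let all variables be binary. Then (2) is attained if and only if, for each $j$, the number $(Qz)_j$ is the same for all $z\in S$ with $z_j=1$. In particular, (2) is attained whenever the objective is linear.*

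*(c) Let $\mathcal E=\emptyset$ and let (2) be feasible. If $z_{\mathcal B}$ and $Qz$ are constant on $S$, then (2) is attained. In particular, this holds if (1) has a unique minimizer.*

*Proof.* In each case (2) is feasible, and (R) holds by Proposition 2.1.

(a) The constraints are linear, so each minimizer has a multiplier. Complementarity within block $i$ forces $\lambda_i=-z_{(i)}^\top(Qz)_{(i)}$.

(b) If $z_j=1$, then $z_i=0$ for all $ij\in\mathcal E$. The condition $r_j=0$ thus reads $(Qz+c+A^\top\lambda)_j=\gamma_j$, which proves necessity.

Conversely, let $q_j$ be the common value of $(Qz)_j$, with $q_j=0$ if no minimizer has $z_j=1$. Choose $\lambda^0$ with $A^\top\lambda^0>0$, and put

$$\lambda=s\lambda^0,\qquad\gamma=q+c+A^\top\lambda,\qquad\nu=0.$$

Then $r_j=0$ when $z_j=1$. When $z_j=0$, we have $r_j=(Qz+q+2c+2sA^\top\lambda^0)_j$. As $S$ is finite, these numbers are all nonnegative for large $s$.

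(c) Let $g$ and $\bar z_{\mathcal B}$ be the values of $Qz+c$ and $z_{\mathcal B}$ on $S$. Every $z\in S$ minimizes $f$ on the polyhedron $\{z'\in P:z'_{\mathcal B}=\bar z_{\mathcal B}\}$, and hence minimizes $g^\top z'$ there. A dual solution of this linear program gives $\lambda$ and $\pi$ such that $g+A^\top\lambda+\sum_{j\in\mathcal B}\pi_je_j$ is nonnegative and orthogonal to all $z\in S$. Put $\gamma_j=\pi_j(1-2\bar z_j)$ to obtain a common multiplier. □

Up to the sign of $Q$, part (a) treats the class studied in [14]. By [14, Proposition 2.2] it applies to both duals considered there. A constant gradient makes the block values constant, since each is the smallest entry of the corresponding block of $Qz$. The converse fails. For $Q=-I$, all block values equal $-1$ on $S$, while $Qz$ varies as soon as one simplex has two vertices.

The hypothesis on $z_{\mathcal B}$ in (c) cannot be omitted, because the unattained example of [4] has a linear objective. By (b), the dual of that example becomes attained when its slack variables are declared binary.

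Nor can the hypothesis $\mathcal E=\emptyset$ be omitted. Following Scheel and Scholtes [15], minimize $z_1+z_2-z_3$ subject to

$$z\ge0,\quad z_3\le4z_1,\quad z_3\le4z_2,\quad z_1+z_2\le1,\quad z_1z_2=0,$$

with slack variables added. The origin is the only minimizer, and there the $\nu$-term of $r$ vanishes. A multiplier would therefore make the origin optimal for the linear relaxation. But $(\frac12,\frac12,2)$ has value $-1$, so (2) is not attained.

## 4. The complexity of dual attainability

Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ is the class of problems decidable in polynomial time with an NP oracle.

**Theorem 4.1.**

*(a) For rational instances satisfying the hypotheses of Theorem 3.2, a polynomial-time algorithm with an NP oracle decides whether (2) is attained and, if so, computes an optimal solution.*

*(b) For rational quadratic programs over nonempty polytopes ($\mathcal B=\mathcal E=\emptyset$), deciding whether (2) is attained is $\Delta_2^p$-complete. It remains so over a product of two simplices.*

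*Proof.* (a) By Lemma 3.2, the oracle can decide whether $\mu\le\theta$ for a rational $\theta$. Since $\mu$ has polynomial size, bisection and continued fractions determine it exactly.

Replace $V$ in (5) and (6) by the set of all rational points of $\mathcal Z^*$ that obey the size bound of Lemma 3.2. This does not change the solution sets, and membership in the new set can be checked in polynomial time. Given a rational $y$ or $y'$, the oracle can thus decide whether some inequality is violated, and find one bit by bit.

We now have separation oracles for two polyhedra defined by inequalities of polynomial size. For such a polyhedron, the ellipsoid method finds a point or proves emptiness in oracle-polynomial time [7, Theorem 6.4.1]. By Lemma 3.1(a) and the proof of Theorem 3.2, (2) is attained if and only if (5) is solvable. In that case the explicit threshold of Theorem 3.1 supplies $\sigma$ and $\rho$.

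(b) Membership follows from (a). For hardness we use Krentel's theorem [11] that the following problem is $\Delta_2^p$-complete: given a Boolean formula $\phi(\xi_1,\dots,\xi_k)$, does it have a lexicographically largest satisfying assignment $\xi^*$, with $\xi^*_k=1$?

Admitting the all-zero assignment does not change the answer, so we may assume that $\phi$ is satisfiable. With auxiliary variables, convert $\phi$ to a conjunctive normal form whose satisfying assignments project exactly onto those of $\phi$. Create the following weighted vertices:

- one vertex of weight $2^k$ for each occurrence of a literal in a clause;
- a vertex $v_i$ of weight $2^{k-i}$ carrying the literal $\xi_i$, for $1\le i\le k$;
- a further vertex $v_k'$ of weight $1$ carrying the literal $\xi_k$.

Two distinct vertices *conflict* if they come from the same clause, if they carry contradictory literals, or if they are $v_k$ and $v_k'$.

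In a conflict-free set, the vertices of the last two kinds have total weight less than $2^k$. As the formula is satisfiable, a conflict-free set of maximum weight contains one vertex from every clause. Its remaining weight is then $\sum_i2^{k-i}\xi_i^*$. By parity, it contains $v_k$ or $v_k'$ exactly when $\xi_k^*=1$. So if $\xi_k^*=0$, no maximum set contains $v_k$. If $\xi_k^*=1$, exchanging $v_k$ and $v_k'$ shows that some maximum sets contain $v_k$ and some do not.

Next we use a weighted form of the Motzkin–Straus construction [12]. Let $\omega_i\ge1$ be the weight of vertex $i$. Define $N_{ii}=1/\omega_i$, and for $i\neq j$ put $N_{ij}=2$ if $i$ and $j$ conflict and $N_{ij}=0$ otherwise.

For a conflicting pair, $N[e_i-e_j]<0$. Hence every minimizer of $N[p]$ over the standard simplex has conflict-free support. Among points supported in a conflict-free set $J$, the minimum is $1/\omega(J)$, attained only at $p_i=\omega_i/\omega(J)$, $i\in J$. The minimizers therefore correspond to the maximum sets. Consequently $p_{v_k}$ is constant over the minimizers if and only if $\xi_k^*=0$.

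Finally, add the one-point simplex $\{\tau=1\}$ as a second block, and minimize the quadratic form

$$N[p]+2p_{v_k}(\tau-e^\top p).$$

It equals $N[p]$ on the feasible set. At a minimizer, its two block values are $\mu-p_{v_k}$ and $p_{v_k}$. By Corollary 3.1(a), the dual is attained if and only if $\xi_k^*=0$. Since $\Delta_2^p$ is closed under complement, the proof is complete. □

Thus, unless $\mathrm{NP}=\mathrm{coNP}$, neither attainability nor its failure has certificates that can always be verified in polynomial time.

## 5. Problems that violate the regularity condition

Without (R), a common multiplier is still necessary for attainability. We now show that it is far from sufficient.

**Theorem 5.1.** *Let $\mathcal M$ be a linear space of symmetric $k\times k$ matrices, given by a rational basis. In polynomial time one can construct an instance of (1) with $\mathcal E=\emptyset$, in which $P$ is a simplex, (K) holds and exactly two points are feasible, such that:*

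*(a) $y=0$ is a common multiplier;*

*(b) the dual (2) is attained if and only if $\mathcal M$ contains a strictly copositive matrix;*

*(c) every optimal solution of (2) yields such a matrix $\Phi(\gamma)$, each entry of which is minus a sum of components of $\gamma$.*

*Proof.* Let $a_1,\dots,a_N\in\mathbb R^k$ be the vectors $0$, $e_i$ and $e_i+e_l$ $(i<l)$. The map

$$\Phi(\gamma)=-\sum_j\gamma_ja_ja_j^\top$$

is a bijection from $\{\gamma:e^\top\gamma=0\}$ onto the symmetric $k\times k$ matrices. Compute a rational matrix $D$ with $N$ rows and entries in $[-1,1]$, whose columns come in opposite pairs, such that $D^\top\gamma=0$ is equivalent to $\Phi(\gamma)\in\mathcal M$. Note that $D^\top\gamma\le0$ implies $D^\top\gamma=0$.

*The instance.* The variables are $z=(\alpha,\beta,p,q,s,\tau)\ge0$. Here $\alpha,\beta,\tau$ are scalars, $p\in\mathbb R^k$, $q$ has one entry for each column of $D$, and $s\in\{0,1\}^N$. Abbreviate

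$$\kappa=e^\top p+e^\top q,\qquad\xi_j=a_j^\top p+(Dq)_j,$$

so that $|\xi_j|\le\kappa$. The equations, with multipliers $\lambda_0$, $\lambda_j$ and $\lambda_\tau$, are

$$\alpha+\beta+\kappa=1,\qquad s_j-\beta-\tfrac12\kappa-\tfrac14\xi_j=0\quad(1\le j\le N),\qquad\tau=1.$$

The objective is $f=2\varphi$, where

$$\varphi=\alpha(e^\top s+e^\top p)+(\beta+e^\top q)\kappa+(\tau-1)e^\top p.$$

These equations imply $s_j\ge\beta+\kappa/4$ and $1-s_j\ge\alpha+\kappa/4$. Hence $P$ is a simplex and (K) holds. The only feasible points are $z^\alpha$, with $\alpha=1$ and $s=0$, and $z^\beta$, with $\beta=1$ and $s=e$. Both have value $\mu=0$.

*The common multipliers.* The conditions $r_\alpha=r_\tau=0$ at $z^\alpha$ give $\lambda_0=\lambda_\tau=0$. The conditions $r_s=0$ and $r_\beta=0$ at $z^\beta$ then give $\lambda_j=\gamma_j$ and $e^\top\gamma=0$. At $z^\alpha$ we now have $r_q=-\frac14D^\top\gamma$. So every common multiplier satisfies

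$$\lambda_0=\lambda_\tau=0,\qquad\lambda_j=\gamma_j,\qquad e^\top\gamma=0,\qquad\Phi(\gamma)\in\mathcal M.\tag{8}$$

Under (8), the remaining components of $r$ are:

- at $z^\alpha$: $r_\beta=0$ and $r_s=e+2\gamma$;
- at $z^\beta$: $r_\tau=0$, $r_\alpha=N$ and $r_q=e$;
- at both points: $r_p=e-\frac14\sum_j\gamma_ja_j$.

Thus (8) and $\|\gamma\|_1\le\frac12$ together make $y$ a common multiplier. This proves (a).

On $P$ we have

$$s_j(1-s_j)=(\beta+\tfrac\kappa2)(\alpha+\tfrac\kappa2)+\tfrac14(\alpha-\beta)\xi_j-\tfrac1{16}\xi_j^2.$$

So if $e^\top\gamma=0$, the function $\psi(z)=\frac12(M+Y_y)[(1,z)]$ is given on $P$ by

$$\psi=\alpha(e^\top s+e^\top p)+(\beta+e^\top q)\kappa+\tfrac14(\alpha-\beta)\gamma^\top\xi-\tfrac1{16}\sum_j\gamma_j\xi_j^2.\tag{9}$$

*Necessity in (b), and (c).* Let $F$ be the slack of an optimal solution of (2). Its $y$ is a common multiplier, so (8) holds. Take $p$ in the standard simplex, let $z\in P$ be the point with this $p$ and with $\alpha=\beta=0$, $q=0$, and put $x=(1,z)$. By (9),

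$$\tfrac18\Phi(\gamma)[p]=F[x]\ge0.$$

If equality held, then (3) and $\tau>0$ would give $(Fx)_\tau=0$. But $(Fx)_\tau=e^\top p+\lambda_\tau=1$. So $\Phi(\gamma)\in\mathcal M$ is strictly copositive.

*Sufficiency in (b).* After scaling, we can choose $y$ satisfying (8) with $\Phi(\gamma)$ strictly copositive and $\|\gamma\|_1\le\frac12$. On $P$ we have

$$e^\top s\ge\beta+\tfrac\kappa4,\qquad|\gamma^\top\xi|\le\tfrac\kappa2,\qquad|\xi_j^2-(a_j^\top p)^2|\le2\kappa\,e^\top q.$$

Inserting these bounds into (9) gives

$$\psi\ge\alpha\beta+\tfrac18(\alpha+\beta+e^\top q)\kappa+\tfrac1{16}\Phi(\gamma)[p].$$

Hence $\psi\ge0$ on $P$, and its only zeros there are $z^\alpha$ and $z^\beta$. At both points $y$ is a multiplier. Since $P$ is bounded, the nonnegative zeros of $\|u\|^2$ form the cone over $P$. By Lemma 3.1(a), Theorem 3.1 applies to $M+Y_y$ and $\|u\|^2$. It gives a feasible point of (2) with $\eta=0$. □

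With $\mathcal M=\{0\}$ we obtain an unattained dual despite a common multiplier. The size bound of Theorem 3.2 fails too. To show this we use Khachiyan's repeated squaring example; see Pataki and Touzov [13].

**Corollary 5.1.** *For each $\ell\ge1$ there is a bounded instance of (1), satisfying (K) and of encoding length polynomial in $\ell$, whose dual is attained, but for which every rational optimal dual solution has $\Omega(2^\ell)$ bits.*

*Proof.* Let $\mathcal M$ consist of the block diagonal matrices with blocks

$$[\zeta_1-2\zeta_0]\qquad\text{and}\qquad\begin{bmatrix}\zeta_{i+1}&-\zeta_i\\-\zeta_i&\zeta_0\end{bmatrix}\quad(1\le i\le\ell).$$

Such a matrix is strictly copositive if and only if $\zeta_1>2\zeta_0>0$ and $\zeta_{i+1}\zeta_0>\zeta_i^2$ for all $i$. These inequalities are solvable, so the dual of the instance in Theorem 5.1 is attained. They also force $\zeta_{\ell+1}/\zeta_0>2^{2^\ell}$. By Theorem 5.1(c), this ratio is a quotient of two sums of components of $\gamma$, so its encoding length is at most a constant multiple of that of $\gamma$. □

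These difficulties come from the formulation. Adding binary complements of the variables $s_j$ restores (R) and keeps $y=0$ a common multiplier. By Theorem 3.2, each instance of this section then has an optimal dual solution of polynomial size.
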